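# Low-Rank GloptiNets: Faster Certificates with Learned Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

GloptiNets certifies a minimizer of a smooth function on the torus by fitting a sum of $r$ squares, built from $m$ Bessel kernels whose anchors are learned. We ask how much accuracy a small rank $r$ loses, and how much of it learning the anchors recovers. For functions with nondegenerate minimizers in dimension $d\ge2$, the best rank-one certificate is $m^{-4/d+o(1)}$, whereas anchors fixed in advance give at best $m^{-2/d}$. Learning thus exactly doubles the exponent. From rank two on, learned anchors achieve $O(1/m)$ *in every dimension*. No rate better than $m^{-2}$ is possible below a critical rank, at which convergence becomes faster than any power. This rank is $d$ if the number of global minimizers is even, and $d+1$ if it is odd.

## 1 Introduction

A candidate minimizer $\hat x$ of a function $f$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ can be certified with any non-negative function $g$, since

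$$0\le f(\hat x)-f_\star\le\|f-f(\hat x)-g\|_F,\qquad \|u\|_F=\sum_{\omega\in\mathbb Z^d}|\hat u(\omega)|,$$

where $f_\star=\min f$. In GloptiNets, Beugnot, Mairal and Rudi (2023) take

$$g=|P|^2,\qquad P=\sum_{i=1}^mR_iK_{z_i},\qquad K_z(x)=\exp\Big(s\sum_{\ell=1}^d\cos(x_\ell-z_\ell)\Big),\tag{1}$$

with weights $R_i\in\mathbb R^r$, anchors $z_i\in\mathbb T^d$ and a fixed $s>0$. We have absorbed the normalization of the kernel in the weights.

This model departs from earlier kernel sums of squares (k-SoS) in two ways: its anchors move, and its rank $r$ is small, possibly $1$. The justification offered for it, however, comes from results on fixed anchors and ranks proportional to $d$. We study what happens at smaller ranks, where the two features interact.

Throughout, $f$ is $C^\infty$ and its Hessian is positive definite on the set $X$ of its global minimizers. Thus $X$ is finite and $h=f-f_\star$ is comparable to $\operatorname{dist}(\cdot,X)^2$. Define

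$$E_r(f,Z)=\inf_g\|h-g\|_F,\qquad E_{m,r}(f)=\inf_{|Z|\le m}E_r(f,Z),$$

where $g$ ranges over the models (1) with anchors in $Z$. Up to a factor $2$, this is the best certificate available for any $\hat x$. No bound is placed on the weights or on the separation of the anchors.

We make three contributions, collected in Table 1.

- We determine the rank-one exponent. It is $4/d$ with learned anchors, and at most $2/d$ for any anchors chosen before the location of the minimizers is known (Theorems 1 and 3).
- We show that one more square removes the curse of dimensionality from the exponent, provided the anchors are learned (Theorem 2).
- We find the exact rank $r_\star$ at which convergence becomes superpolynomial: $r_\star=d$ if $|X|$ is even, and $r_\star=d+1$ if $|X|$ is odd (Theorem 4).

**Table 1.** The exponent $\alpha$ in the rate $m^{-\alpha+o(1)}$, for $d\ge2$.

| Rank | Uniform grid | Learned anchors |
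|---|---|---|
| $r=1$ | $2/d$ | $4/d$ |
| $2\le r\le d-2$ | $2/d$ | between $1+\frac2{d+1-r}$ and $2$ |
| $d-1\le r<r_\star$ | $2/d$ | $2$ |
| $r\ge r_\star$ | $\infty$ | $\infty$ |

### 1.1 Previous work

**Polynomial SoS.** When the rank is unrestricted, Zhao and Gan (2026) show that degree $\epsilon^{-1/4}$ is the sharp order for trigonometric certificates at positivity margin $\epsilon$. With nondegenerate minimizers, convergence is exponential (Bach and Rudi, 2023). The number of squares in *exact* decompositions has its own literature; see Blekherman et al. (2019) and MacDonald (2023).

**Kernel SoS.** These models were introduced by Marteau-Ferey et al. (2020), and the $F$-norm certificate by Woodworth et al. (2022). Their convergence analysis starts by writing $h$ as a sum of $d+1$ or more smooth squares (Rudi et al., 2020). The fast rate for $r\ge d+1$ is therefore essentially known. To our knowledge, no rates were available for smaller ranks, and no separation between learned and fixed anchors was known for (1).

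**Approximation with free centers.** DeVore and Ron (2010) obtain adaptive rates for kernels of finite smoothness, and Hangelbroek and Ron (2010) for Gaussians of variable width. Our kernel is entire and its width is fixed. For fixed-width Gaussians, Erdélyi (2006) proves a Bernstein inequality, and anchors clustered on a segment are known to create high frequencies in one direction (arXiv:2612.06542).

**Techniques.** We borrow several classical ideas: complex sources and wave packets (Deschamps, 1971; Córdoba and Fefferman, 1978), rational interpolation (Walsh, 1935), Prony's Hankel matrices, and power-sum estimates (Turán, 1984). The fast rotations of Theorem 2 are inspired by convex integration (Nash, 1954), where the Bessel function $J_0$ plays a similar role (Borrelli et al., 2012).

## 2 Building certificates with learned anchors

### 2.1 The cost of a function

Constants $c,C>0$ may depend on $f,d,r,s$. The $F$-norm is submultiplicative, dominates $\|\cdot\|_\infty$, and does not increase when taking real parts.

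We have $\hat K_z(\omega)=I_\omega e^{-\mathrm i\omega\cdot z}$, where $I_\omega=\prod_\ell I_{|\omega_\ell|}$ and, with $\sigma=s^2/4$,

$$I_k=\frac{(s/2)^k}{k!}\phi(k),\qquad\phi(w)=\sum_{i\ge0}\frac{\sigma^i}{i!\,(w+1)\cdots(w+i)}.\tag{2}$$

The function $\phi$ is holomorphic for $\operatorname{Re}w>0$, where $|\phi(w)-1|\le e^{\sigma/|w|}-1$, and it decreases on $[0,\infty)$. Hence, for large $\nu$,

$$I_k/I_l\le(s/2\nu)^{k-\nu}\qquad(0\le l\le\nu\le k).\tag{3}$$

**Lemma 1 (Uniform grid).** *Let $\nu$ be large and $G\ge4\nu$. Any $u$ with frequencies in $[-\nu,\nu]^d$ is within $F$-distance $e^{-\nu}\|u\|_F$ of the span of the kernels anchored on the uniform grid of $G^d$ points.*

*Proof.* For $d=1$ and $|\omega|\le\nu$, summing over the grid gives

$$\frac1{GI_\omega}\sum_ze^{\mathrm i\omega z}K_z(x)=\sum_{k\equiv\omega\bmod G}\frac{I_k}{I_\omega}e^{\mathrm ikx}.$$

The terms $k\ne\omega$ have $|k|\ge3\nu$, so they contribute $o(e^{-\nu})$ by (3). Take tensor products and linear combinations. ∎

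In this section and in the appendices, $n$ is a large parameter, $\eta>0$ is small and fixed, and $L=\lceil n^\eta\rceil$. Constants may also depend on $\eta$, except $C_d$, which depends only on $d$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

**Definition 1 (Cost).** Let $\Sigma_m$ be the set of complex combinations of at most $m$ kernels. A function *costs* $M$ if its $F$-distance to $\Sigma_m$ is negligible for some $m\le CL^{C_d}M$.

Our functions have $F$-norm polynomial in $n$, our sums have polynomially many terms, and our estimates are uniform over the terms. Costs therefore add under sums and multiply under tensor products. They are invariant under translation.

Suppose that, for every small $\eta$, some $P:\mathbb T^d\to\mathbb R^r$ satisfies $|P|^2=h+n^{-2}$ and has components of cost $n^\beta$. Pooling their anchors and taking real parts gives $E_{m,r}(f)\le2n^{-2}$ with $m\le CL^{C_d}n^\beta$. Since $\eta$ is arbitrary,

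$$E_{m,r}(f)\le m^{-2/\beta+o(1)}.\tag{4}$$

**Definition 2 (Atom).** For $0<\rho\le1$, a *$\rho$-atom* on $\mathbb T^j$ is a function $u$ supported in a ball of radius $C\rho$, with $|\partial^\alpha u|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$.

Integration by parts gives

$$|\hat u(\omega)|\le C_A\rho^j(1+\rho|\omega|)^{-A},\qquad\|u\|_F\le C.\tag{5}$$

Let $\tau=\operatorname{dist}(\cdot,Y)+1/n$ for a fixed finite set $Y$. A dyadic partition of unity around $Y$ consists of $O(\log n)$ atoms, each having a scale $\rho\ge1/n$ comparable to $\tau$ on its support. In particular, any $u$ with $|\partial^\alpha u|\le C_\alpha\tau^{-|\alpha|}$ is a sum of $O(\log n)$ atoms.

### 2.2 Complex anchors

For $y\in\mathbb C^j$, set

$$\kappa_y(x)=\prod_{\ell=1}^je^{s\cosh(y_\ell+\mathrm ix_\ell)-s\cosh y_\ell},\qquad\hat\kappa_y(\omega)=I_\omega\,e^{\omega\cdot y-s\sum_\ell\cosh y_\ell}.$$

This is an entire function of $y$, and summing its coefficients gives

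$$\log\|\kappa_y\|_F=s\sum_\ell\cosh(\operatorname{Re}y_\ell)\,(1-\cos\operatorname{Im}y_\ell).\tag{6}$$

For purely imaginary $y$, the function $\kappa_y$ is a multiple of a kernel. For large real $y$, it is a wave packet of frequency $\lambda\asymp e^y$ and bandwidth $\sqrt\lambda$ in each coordinate. Only about $n^{j/2}$ such packets are needed to cover the $n^j$ frequencies of a bump of width $1/n$.

These packets have non-real anchors, which (1) does not allow. The key fact is that real anchors can imitate a whole family of them, at the price of about one anchor per packet plus a single charge $\lambda$.

**Proposition 1 (Imitating complex anchors).** *Let $1\le j\le d$ and $1\le\lambda\le n^3$. Let $Q\subset[-\log\lambda,\log\lambda]^j$ be a cube of half-side $w$. For any measure $\mu$ on $Q$ of total variation polynomial in $n$, the function $\int\kappa_y\,d\mu(y)$ costs $\lambda+(w\sqrt\lambda)^j$.*

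The proof, in Appendix A, places the anchors on a short real arc of a rational curve. The complex continuation of this curve branches like a tree and visits a fine grid of $Q$. In Appendix B we deduce the following.

**Proposition 2 (Cost of an atom).** *Let $u$ be a $\rho$-atom on $\mathbb T^j$, with $2\le j\le d$ and $\rho\ge1/n$.*

*(a) The function $u$ costs $\rho^{-j/2}$.*

*(b) If $\xi\in\mathbb Z$ and $cL/\rho\le|\xi|\le CL^{11}/\rho^2$, then $e^{\mathrm i\xi(x_1+\dots+x_j)}u$ costs $|\xi|+(\rho^2|\xi|)^{-j/2}$.*

**Theorem 1 (Certificate of rank one).** *If $d\ge2$, then $E_{m,1}(f)\le m^{-4/d+o(1)}$.*

*Proof.* The function $p=\sqrt{h+n^{-2}}$ satisfies $|\partial^\alpha p|\le C_\alpha(\operatorname{dist}(\cdot,X)+1/n)^{1-|\alpha|}$. It is a sum of $O(\log n)$ atoms, so it costs $n^{d/2}$ by Proposition 2(a). Apply (4). ∎

### 2.3 Using more than one square

Extra squares help in two ways. First, each one removes a variable from the singularity.

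**Lemma 2 (Partially smooth square root).** *Let $2\le r\le d$ and $j=d+1-r$. Write $x=(x',x'')\in\mathbb T^{r-1}\times\mathbb T^j$. Let $X''$ be the projection of $X$ on $\mathbb T^j$ and $\tau=\operatorname{dist}(x'',X'')+1/n$. There is $P_0:\mathbb T^d\to\mathbb R^r$ with*

$$|P_0|^2=h+n^{-2},\qquad|\partial_{x'}^\alpha\partial_{x''}^\beta P_0|\le C_{\alpha\beta}\,\tau^{-|\beta|}.$$

*Proof.* Near $a\in X$, the Morse lemma with parameters gives $h=|y_a(x)|^2+h_a(x'')$. Here $y_a$ is smooth with values in $\mathbb R^{r-1}$, and $h_a\ge0$ is smooth with a nondegenerate zero at $a''$. Take fixed cutoffs $\theta_a\in[0,1]$ with small disjoint supports, equal to $1$ near $a$, and set

$$U=\sum_a\theta_a\cdot\big(y_a,\sqrt{h_a+n^{-2}}\big)+\Big(1-\sum_a\theta_a\Big)e_r,\qquad P_0=\sqrt{h+n^{-2}}\,\frac U{|U|}.$$

The map $U$ satisfies the derivative bounds, and $P_0=U$ on a fixed neighborhood of $X$. Elsewhere both $h$ and $|U|$ are bounded below, since $|U|^2\ge\theta_a^2h+(1-\theta_a)^2$ on the support of $\theta_a$. The chain rule concludes. ∎

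Second, $P_0(x)$ can be rotated without changing its norm. In high dimension, Proposition 2(b) makes oscillating atoms much cheaper than the bound in (a). We therefore spin $P_0$, at a speed adapted to the distance from $X''$, so that no non-oscillating part remains.

**Theorem 2 (Certificate without the curse of dimensionality).** *If $2\le r\le d-1$, then*

$$E_{m,r}(f)\le m^{-1-\frac2{d+1-r}+o(1)}.$$

*Proof.* Keep the notation of Lemma 2, so that $j\ge2$, and let $M=n^{2j/(j+2)}\ge n$. By (4), it suffices to find rotations $O(x'')$ such that the components of $OP_0$ cost $M$.

**Cutoffs.** Let $k_0$ be the least integer with $L^{2k_0}\ge M$. It is bounded, and $L^{k_0}\le n$ for small $\eta$. For $1\le k\le k_0$, let $\theta_k(x'')$ be a cutoff equal to $1$ within distance $L^{-k}$ of $X''$ and to $0$ beyond $2L^{-k}$, with $|\partial^\beta\theta_k|\le C_\beta\tau^{-|\beta|}$. Put $\theta_k=1$ for $k\le0$ and $\theta_k=0$ for $k>k_0$. Define $\chi_k=\theta_{k-3}-\theta_k$.

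Call *level* of $x''$ the largest $i\in\{1,\dots,k_0\}$ with $\operatorname{dist}(x'',X'')\le L^{-i}$, or $0$ if there is none. At a point of level $i$,

$$\chi_{i+2}=\chi_{i+3}=1,\qquad\chi_k=0\ \text{ unless }\ i+1\le k\le i+4.\tag{7}$$

**Rotations.** For even $k$, let $\mathcal R_k(t)$ rotate by the angle $t$ in each of the coordinate planes $(1,2),(3,4),\dots$ of $\mathbb R^r$. For odd $k$, use the planes $(r,r-1),(r-2,r-3),\dots$ instead. Let $t_\star$ be a real zero of $J_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm it\cos\vartheta}d\vartheta$. For $\vartheta\in\mathbb T^{k_0+3}$, expand the ordered product

$$\prod_{k=1}^{k_0+3}\mathcal R_k\big(t_\star\chi_k(x'')\cos\vartheta_k\big)=\sum_{q\in\mathbb Z^{k_0+3}}O_q(x'')e^{\mathrm iq\cdot\vartheta}.$$

By smoothness, $|\partial^\beta O_q|\le C_{A,\beta}(1+|q|)^{-A}\tau^{-|\beta|}$.

The term $O_0$ is the product of the means of the factors. Where $\chi_k=1$, the mean of the $k$-th factor is $0$ if $r$ is even. If $r$ is odd, it is $e_re_r^\top$ or $e_1e_1^\top$, according to the parity of $k$. By (7), two adjacent factors always have $\chi_k=1$, so $O_0\equiv0$.

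Define $O(x'')$ by substituting $\vartheta_k=L^{2k}(x''_1+\dots+x''_j)$ in the product.

**Counting anchors.** Multiply $OP_0$ by one member of the dyadic partition of unity around $X''$, of scale $\rho$. On its support the level takes at most two consecutive values; let $i$ be the smaller. Then $\rho\le CL^{-i}$, and $\rho\ge cL^{-i-1}$ if $i<k_0$.

Only those $q\ne0$ supported in $\{i+1,\dots,i+5\}$ contribute. Up to a negligible error, we may keep only $|q|_\infty\le L$ and truncate the Fourier series in $x'$ at degree $L$. This leaves at most $CL^{C_d}$ terms of the form

$$e^{\mathrm i\omega'\cdot x'}\,e^{\mathrm i\xi(x_1''+\dots+x_j'')}u(x''),\qquad\xi=\sum_kq_kL^{2k},$$

where $u$ is a $\rho$-atom and $\frac12L^{2i+2}\le|\xi|\le2L^{2i+11}$. The first factor costs $1$ by Lemma 1. We have $|\xi|\le CL^{11}/\rho^2$ and $|\xi|\le2L^{13}M$. Moreover:

- if $i<k_0$, then $\rho|\xi|\ge cL$ and $\rho^2|\xi|\ge c$;
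- if $i=k_0$, then $\rho|\xi|\ge L^2/2$ and $(\rho^2|\xi|)^{-j/2}\le(n^2/M)^{j/2}=M$.

In both cases the term costs $M$ by Proposition 2(b). Summing over the terms and the partition finishes the proof. ∎

## 3 Lower bounds at rank one

We now show that Theorem 1 is sharp and that its gain requires learning. The first step is that an accurate rank-one model must reproduce the spectrum of $\sqrt h$.

**Lemma 3 (Spectrum of a square root).** *Let $d\ge2$.*

*(a) There are smooth positive functions $H_a$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $-d-1$, such that*

$$\widehat{\sqrt h}(\omega)=-\sum_{a\in X}H_a(\omega)e^{-\mathrm i\omega\cdot a}+O(|\omega|^{-d-2}).$$

*(b) Let $p$ be real and continuous, with $\|p^2-h\|_F\le\epsilon$ and $\epsilon$ small. After possibly replacing $p$ by $-p$,*

$$\sum_{|\omega|_\infty\le4/\sqrt\epsilon}\big|\hat p(\omega)-\widehat{\sqrt h}(\omega)\big|\le C\sqrt\epsilon.$$

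*Proof.* (a) Let $q_a$ be the quadratic Taylor term of $h$ at $a$. Away from the origin, the Fourier transform of $|x|$ on $\mathbb R^d$ is $-c|\omega|^{-d-1}$. A linear change of variables gives the transform of $\sqrt{q_a}$, and a smooth cutoff alters it by a rapidly decreasing term. The derivatives of order $k$ of $\sqrt{h(a+x)}-\sqrt{q_a(x)}$ are $O(|x|^{2-k})$. After the cutoff, this difference is a dyadic sum $\sum_\rho\rho^2u_\rho$ of $\rho$-atoms, whose coefficients are $O(|\omega|^{-d-2})$ by (5).

(b) Put $e=p^2-h$ and $\rho=C_0\sqrt\epsilon$, with $C_0$ large. On the connected set $\{\operatorname{dist}(\cdot,X)\ge\rho\}$ we have $h+e>0$, so we may assume $p=\sqrt{h+e}$ there. Let $\theta_\rho$ be a cutoff at scale $\rho$, equal to $1$ within distance $\rho$ of $X$ and to $0$ beyond $2\rho$.

The function $\theta_\rho(p-\sqrt h)$ is $O(\sqrt\epsilon)$ and its support has measure $O(\epsilon^{d/2})$. Its contribution to the sum is thus $O(\sqrt\epsilon)$.

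For the remainder, let $u=(1-\theta_{\rho/2})/\sqrt h$. A dyadic decomposition and (5) give $\|u\|_F\le C/\rho$, with $C$ independent of $C_0$. For large $C_0$, the series

$$(1-\theta_\rho)(p-\sqrt h)=(1-\theta_\rho)\sum_{k\ge1}\binom{1/2}ke^ku^{2k-1}$$

converges geometrically in $F$-norm, and its norm is at most $C\epsilon/\rho$. ∎

**Theorem 3 (Learning doubles the exponent).** *Let $d\ge2$.*

*(a) $E_{m,1}(f)\ge c\,m^{-4/d}$.*

*(b) For every set $Z$ of $m$ anchors, every $\epsilon>0$ and $t$ uniform on $\mathbb T^d$,*

$$\mathbb P_t\big[E_1(f(\cdot-t),Z)<\epsilon\big]\le Cm\,\epsilon^{d/2}.$$

*Proof.* We may assume that $0\in X$ and that $\epsilon$ is small. Let $p$ be a real combination of kernels anchored in $Z$, with $\|p^2-h\|_F\le\epsilon$ and the sign given by Lemma 3(b). Set $\nu=\lfloor c_1/\sqrt\epsilon\rfloor$, where $c_1\le1$ will be chosen last.

**A Hankel matrix.** For integer vectors $k,k'\in[\nu,2\nu]^d$ and a function $u$, define

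$$\mathcal M(u)_{kk'}=w(k,k')\,\hat u(k+k'),\qquad w(k,k')=\frac{\sqrt{I_{2k}I_{2k'}}}{I_{k+k'}}.$$

The columns of $\mathcal M(p)$ lie in the span of the $m$ vectors $(\sqrt{I_{2k}}\,e^{-\mathrm ik\cdot z})_k$, $z\in Z$. Let $\Pi_Z$ be the orthogonal projector on this span. By (2),

$$w(k,k')=(1+O(1/\nu))\prod_\ell\frac{(k_\ell+k'_\ell)!}{\sqrt{(2k_\ell)!\,(2k'_\ell)!}}.$$

Since $(\log\Gamma)''\asymp1/\nu$ in this range, the product lies between $e^{-C|k-k'|^2/\nu}$ and $e^{-c|k-k'|^2/\nu}$.

**Test vectors.** Pack the index set with $\asymp\nu^{d/2}$ disjoint cubes $Q$ of $D^d$ points, where $D=\lfloor c_0\sqrt\nu\rfloor$ and $c_0$ is a small constant. The vectors $v_Q=D^{-d/2}\mathbf 1_Q$ are orthonormal. The matrix of a single frequency has at most one nonzero entry in each row and column, so

$$\|\mathcal M(e^{\mathrm i\omega\cdot x})v_Q\|\le C\exp\big(-c\operatorname{dist}(\omega,2Q)^2/\nu\big),$$

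where $2Q=\{2k:k\in Q\}$. The right side sums to $O(1)$ over $Q$, and to $O(\nu^{d/2})$ over $\omega$. Only $\omega\in[2\nu,4\nu]^d$ matter. Writing $\mathcal M_0=\mathcal M(\sqrt h)$ and $\gamma=\nu^{-d/2-1}$, Lemma 3 gives

$$\|\mathcal M_0v_Q\|\le C\gamma,\qquad\sum_Q\|\mathcal M(p-\sqrt h)v_Q\|\le C\sqrt\epsilon.$$

For $k,k'\in Q$ we have $w(k,k')=1+O(c_0^2)+o(1)$, and each $H_a(k+k')$ is constant up to a factor $1+o(1)$. Also $|\sum_{k\in Q}e^{-\mathrm ik\cdot a}|=O(D^{d-1})$ for $a\in X\setminus\{0\}$. For small $c_0$, the term $a=0$ of Lemma 3(a) therefore dominates, and $|\langle\mathcal M_0v_Q,v_Q\rangle|\ge c\gamma$.

Since $\mathcal M(p)v_Q$ is orthogonal to $(\mathrm{Id}-\Pi_Z)v_Q$, it follows that

$$c\gamma\le C\gamma\|\Pi_Zv_Q\|+\|\mathcal M(p-\sqrt h)v_Q\|.$$

Summing over $Q$ gives $c/\nu\le C\gamma\sum_Q\|\Pi_Zv_Q\|+C\sqrt\epsilon$. For small $c_1$ the last term is absorbed, and Cauchy–Schwarz yields

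$$\sum_Q\|\Pi_Zv_Q\|^2\ge c\,\nu^{d/2}.\tag{8}$$

**Learned anchors.** The left side of (8) is at most $\operatorname{Tr}\Pi_Z\le m$. Hence $m\ge c\,\epsilon^{-d/4}$, which is (a).

**Fixed anchors.** If $E_1(f(\cdot-t),Z)<\epsilon$, then (8) holds for $Z-t$. Now $\Pi_{Z-t}=U_t\Pi_ZU_t^*$ with $U_t=\operatorname{diag}(e^{\mathrm ik\cdot t})$, so the average of $\Pi_{Z-t}$ over $t$ is the diagonal of $\Pi_Z$. Thus

$$\mathbb E_t\sum_Q\|\Pi_{Z-t}v_Q\|^2\le m/D^d.$$

Markov's inequality bounds the probability in (b) by $Cm\nu^{-d}$. ∎

## 4 The critical rank

However the anchors cluster, the frequencies they can produce are limited by their number.

**Lemma 4 (Bandwidth of a model).** *Let $p$ be a combination of kernels whose anchors take at most $\nu$ values in each coordinate, with $\nu$ large. Then $|\hat p(\omega)|\le2^{-|\omega|_\infty}\|p\|_\infty$ whenever $|\omega|_\infty\ge2\nu$.*

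*Proof.* By symmetry, assume $\omega_1=|\omega|_\infty=k$, and freeze the other frequencies. The sequence $u_l=\hat p(l,\omega_2,\dots,\omega_d)/I_l$ has the form $\sum_{i\le\nu}b_i\zeta_i^l$ with $|\zeta_i|=1$.

Interpolate $\zeta^k$ at the points $\zeta_i$ in Newton's form. The divided difference of order $l$ has modulus at most $\binom kl$, and the coefficients of the corresponding Newton polynomial have $\ell^1$ norm at most $2^l$. Hence $|u_k|\le3^k\max_{0\le l<\nu}|u_l|$. By (3),

$$|\hat p(\omega)|\le3^k(s/2\nu)^{k/2}\|p\|_\infty,$$

which suffices for $\nu\ge18s$. ∎

**Lemma 5 (Topological obstruction).** *Let $r<r_\star$ and let $\nu$ be large. Every $P:\mathbb T^d\to\mathbb R^r$ with frequencies in $[-\nu,\nu]^d$ satisfies $\||P|^2-h\|_\infty\ge c\,\nu^{-2}$.*

*Proof.* Otherwise there is a sequence $P_\nu$ with error $o(\nu^{-2})$. For $a\in X$, the maps $x\mapsto\nu P_\nu(a+x/\nu)$ have spectrum in $[-1,1]^d$ and are bounded by $C(1+|x|)$ on $\mathbb R^d$. They are reproduced by convolution with a fixed Schwartz function, so their derivatives are locally bounded, uniformly in $\nu$.

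Along a subsequence they converge locally uniformly to a smooth map $\tilde P_a$ with $|\tilde P_a(x)|^2=\frac12x^\top\nabla^2h(a)x$. The differential of $\tilde P_a$ at $0$ is then injective, which forces $r\ge d$.

It remains to exclude $r=d$ with $|X|$ odd. In that case $\tilde P_a$ has a single zero, of degree $\pm1$. For large $\nu$, the map $P_\nu/|P_\nu|$ thus has degree $\pm1$ on each sphere $|x-a|=1/\nu$. It is defined everywhere outside these spheres, because $h\ge c\nu^{-2}$ there. The degrees must therefore sum to zero, which is impossible for odd $|X|$. ∎

**Theorem 4 (Critical rank).** *Let $d\ge1$, and let $Z_m$ be the uniform grid with $m=G^d$ points.*

*(a) If $r\ge r_\star$, then $E_r(f,Z_m)=O(m^{-A})$ for every $A$.*

*(b) If $r<r_\star$, then $E_{m,r}(f)\ge c\,m^{-2}$ for every $m$, and $E_r(f,Z_m)=m^{-2/d+o(1)}$.*

*Proof.* (a) By Fourier truncation and Lemma 1, it suffices to write $h=|P|^2$ with $P:\mathbb T^d\to\mathbb R^{r_\star}$ smooth. Take Morse charts $y_a$, so that $h=|y_a|^2$ near $a\in X$.

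For $d+1$ squares, take $P=\sqrt h\,U/|U|$ with $U=\sum_a\theta_a\cdot(y_a,0)+(1-\sum_a\theta_a)e_{d+1}$ and cutoffs as in Lemma 2.

If $|X|$ is even and $d\ge2$, choose half of the charts to preserve orientation and half to reverse it. We use Hopf's extension theorem: a map of degree zero from the boundary of a compact connected oriented $d$-manifold to $S^{d-1}$ extends to the manifold (Guillemin and Pollack, 1974, Ch. 3, §6). Apply it to the torus minus small balls around $X$. After smoothing, we get $U:\mathbb T^d\setminus X\to S^{d-1}$ equal to $y_a/|y_a|$ near each $a$, and $P=\sqrt h\,U$ is smooth. If $|X|$ is even and $d=1$, change the sign of $\sqrt h$ at each zero.

(b) If $\|h-|P|^2\|_F\le1$, then $\|P\|_\infty\le C$. By Lemma 4, truncating $P$ at degree $2\nu$ changes it by $O(e^{-\nu})$, with $\nu=m$ in general and $\nu=G$ on the grid. Lemma 5 gives both lower bounds for large $m$, and $E_{m,r}$ is non-increasing in $m$.

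For the upper bound on the grid, (5) shows that the coefficients of $\sqrt{h+n^{-2}}$ beyond degree $nL$ have negligible sum. By Lemma 1, $O((nL)^d)$ grid points then give error $2n^{-2}$. ∎

At $r=d-1$, the upper bound is $m^{-2+o(1)}$, by Theorem 1 if $d=2$ and by Theorem 2 if $d\ge3$. Since $E_{m,r}$ is non-increasing in $r$, this completes Table 1.

Lemma 5 also bears on how the certificate is evaluated. GloptiNets estimates the $F$-norm from $N$ sampled frequencies and adds a confidence term proportional to $\bar\sigma/\sqrt N$. Here $\bar\sigma$ is the Frobenius norm of the Gram matrix of the components of $P$ in the kernel's Hilbert space.

**Corollary 1 (Low rank forces a large norm).** *If $r<r_\star$ and a model (1) satisfies $\|h-g\|_F\le\epsilon$ with $\epsilon$ small, then $\bar\sigma\ge\exp(c\,\epsilon^{-1/2}\log(1/\epsilon))$, whatever its anchors.*

*Proof.* Let $P_\nu$ be the truncation of $P$ at degree $\nu=\lfloor c_1/\sqrt\epsilon\rfloor$. For small $c_1$, Lemma 5 gives $\||P_\nu|^2-h\|_\infty\ge2\epsilon$, hence $\|P-P_\nu\|_\infty\ge c\epsilon$. By Cauchy–Schwarz and (2),

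$$\|P-P_\nu\|_\infty^2\le C\bar\sigma\sum_{|\omega|_\infty>\nu}I_\omega\le\bar\sigma\,C^\nu/\nu!.\qquad∎$$

## 5 Limitations

Our exponents match at every rank when $d\le3$. For $2\le r\le d-2$, we do not know whether Theorem 2 is optimal. The constants depend on $d$ and $f$, so only the exponent escapes the curse of dimensionality.

The upper bounds show that good models exist, and do not show that gradient descent finds them. They use clustered anchors and very large weights. By Corollary 1, a large norm is unavoidable below $r_\star$, so accurate models of such ranks are poorly suited to the sampled certificate. Their $F$-norm error can instead be bounded by direct summation, with Lemma 4 controlling the tail of the model.

Our lower bounds concern the certificate centered at $f(\hat x)$, as in the GloptiNets algorithm. They do not cover its variant with a learned constant. For block-diagonal models, $r$ must be read as the total rank over all blocks.

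## 6 Conclusion

Below the critical rank, additional squares do not improve the exponent of a uniform grid, while learned anchors double it at rank one and keep it above $1$ from rank two on. Superpolynomial convergence starts at rank $d$ or $d+1$, according to the parity of the number of minimizers. Natural next steps are to close the gap at intermediate ranks, and to train complex anchors directly, since they provide the same wave packets without clustering.

## A Imitating complex anchors

*Proof of Proposition 1.*

**Parameters.** Let $\Lambda=\lceil\log n\rceil$ and $B=2L^j$. Let $J\ge1$ be the least integer with $L^{J-1}\ge w\sqrt\lambda$; it is bounded in terms of $\eta$. Put

$$w_0=\log\lambda,\qquad w_i=wL^{1-i}\ \ (1\le i\le J),\qquad W=B^J+\max_{0\le i\le J}B^i\lambda w_i^2.$$

We have $L^J\le L^2\max(1,w\sqrt\lambda)$. For $i\ge1$, the quantity $B^i\lambda w_i^2$ is at most $B^J$ if $j\ge2$, and at most $2^JL\lambda w_0^2$ if $j=1$. Therefore the integers

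$$N_i=\lceil W/B^J\rceil\,(B\Lambda^4)^{J+1-i},\qquad N=\sum_{i=0}^JN_iB^i$$

satisfy $N\le CL^{C_d}(\lambda+(w\sqrt\lambda)^j)$. We will use $N$ anchors. Finally, set $\delta=e^{-\Lambda^2}$, which is negligible, and $\varrho=e^{1/(2B\Lambda)}$.

**The curve.** Let $\zeta_1,\dots,\zeta_B$ be the roots of $t^B=-1$. None is real, since $B$ is even. The polynomials

$$e_b(t)=\frac t{\zeta_b}\Big(\frac1B\sum_{k=0}^{B-1}(t/\zeta_b)^k\Big)^2$$

satisfy $e_b(\zeta_{b'})=\mathbf 1_{b=b'}$. By Parseval's identity, $\sum_b|e_b(t)|\le\max(1,|t|)^{2B}$.

Define $\beta_i=\sum_by_{i,b}\,e_b$ with the following vectors $y_{i,b}\in\mathbb R^j$. On the $L^j$ roots of the upper half-plane, $y_{0,b}$ is the center of $Q$, and for $i\ge1$ the $y_{i,b}$ enumerate the centers of the $L^j$ congruent subcubes of $[-w_i,w_i]^j$. Conjugate roots receive opposite vectors, so $\beta_i(t)\in\mathrm i\mathbb R^j$ for real $t$.

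Define rational functions of $t$ by

$$t_0=t,\qquad t_{i+1}=\frac{\delta\,t_i^B}{1+t_i^B},\qquad\gamma(t)=\sum_{i=0}^J\beta_i(t_i),\qquad\Phi(t)=\prod_{i=0}^Jt_i^{N_i}.$$

They are holomorphic near the compact set $\Omega=\{t:|t_i|\le\varrho\text{ for }0\le i\le J\}$. The only zero of $\Phi$ there is $t=0$, of order $N$. On $\Omega$ we have

$$\sum_{k\ge i}|\beta_k(t_k)|_\infty\le e^{1/\Lambda}w_i\qquad(0\le i\le J).\tag{9}$$

Indeed, $|y_{k,b}|_\infty\le w_k(1-1/L)$ for $k\ge1$, and $|y_{0,b}|_\infty+w\le w_0$. In particular $|\gamma|_\infty\le\log\lambda+C$ on $\Omega$.

**Duality.** Let $V$ be the span of the first $N$ Taylor coefficients of $t\mapsto\kappa_{\gamma(t)}$ at $0$. For real $t$, the function $\kappa_{\gamma(t)}$ is a multiple of a kernel. Taking divided differences at $N$ real nodes tending to $0$ shows that $V$ lies in the $F$-closure of $\Sigma_N$.

It thus suffices to show that $\operatorname{dist}(\kappa_y,V)$ is negligible, uniformly in $y\in Q$. Let $\mathcal L$ be any linear functional of norm $1$ that vanishes on $V$, and set $\psi(y)=\mathcal L(\kappa_y)$. By Hahn–Banach, we need to show that $\psi$ is negligible on $Q$, uniformly in $\mathcal L$.

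The function $\psi$ is entire, and $\psi\circ\gamma/\Phi$ is holomorphic near $\Omega$. By (6),

$$\log|\psi(y)|\le C\lambda|\operatorname{Im}y|^2\qquad\text{when }|\operatorname{Re}y|_\infty\le\log\lambda+C.\tag{10}$$

**The boundary of $\Omega$.** At a boundary point, $|t_i|=\varrho$ for some $i$. From

$$t_k^{-B}=-1+\delta/t_{k+1}\tag{11}$$

and downward induction, every $t_k$ with $k<i$ is within $C\delta$ of a root $\zeta_b$. The corresponding $\beta_k(t_k)$ are real up to a negligible error, because $|\beta_k'|$ is polynomial in $n$ on $|t|\le\varrho$. By (9) and (10),

$$\log|\psi(\gamma(t))|\le C(1+\lambda w_i^2).$$

For $k>i$, iterating $|t_{k}|\ge(\delta/3)|t_{k-1}|^B$ gives $\log|t_k|\ge-2B^{k-i-1}\log(3/\delta)$. Moreover $\sum_{k>i}N_kB^{k-i-1}\le2N_i/(B\Lambda^4)$. Hence, for large $n$,

$$\log|\Phi(t)|\ge\frac{N_i}{2B\Lambda}-\frac{CN_i}{B\Lambda^2}-C\delta N\ge\frac{N_i}{4B\Lambda}\ge\frac{\Lambda^3W}{4B^i}\ge\frac{\Lambda^3}4(1+\lambda w_i^2).$$

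By the maximum principle, $|\psi\circ\gamma|\le\delta|\Phi|$ throughout $\Omega$.

**Reaching the cube.** Choose roots $\zeta_{b_0},\dots,\zeta_{b_J}$ in the upper half-plane. Start from $t_J=\zeta_{b_J}$ and solve (11) backwards, taking each $t_k$ within $C\delta$ of $\zeta_{b_k}$. This gives a point $t\in\Omega$ with $|\Phi(t)|\le(1+C\delta)^N\le2$, so $|\psi(\gamma(t))|\le2\delta$.

The point $\gamma(t)$ is at negligible distance from $\sum_iy_{i,b_i}$. These sums run over the centers of the $L^{jJ}$ congruent subcubes of $Q$, which form a grid of spacing $2wL^{-J}\le2/(L\sqrt\lambda)$.

By (10) and Cauchy's estimates, $|\partial^\alpha\psi|\le C_\alpha\lambda^{|\alpha|/2}$ within distance $\lambda^{-1/2}$ of $Q$ in $\mathbb C^j$. So $\psi$ is negligible on the grid. For any fixed integer $A$, tensor Lagrange interpolation on $A^j$ neighboring grid points then gives $|\psi|\le C_AL^{-A}$ on all of $Q$. ∎

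## B Computing the cost of an atom

*Proof of Proposition 2.* Write $u\simeq v$ when $\|u-v\|_F$ is negligible.

**Bands.** A *band* is a function $\chi$ supported in $[\xi-\Delta,\xi+\Delta]$, with $|\chi^{(k)}|\le C_k\Delta^{-k}$, of one of two kinds. It is *low* if $\xi=0$ and $\Delta=2L$. It is *high* if $L^{1/4}\sqrt{|\xi|}\le\Delta\le|\xi|/4$.

To each band we attach functions $S$ and $b$ on $\mathbb T$ such that:

1. $\hat b\,\hat S-\chi$ is negligible in $\ell^1(\mathbb Z)$;
2. $|\hat S|$ has negligible sum outside $[\xi-3\Delta,\xi+3\Delta]$;
3. $\hat b$ is bounded and supported in $[\xi-\Delta,\xi+\Delta]$, and $b(x)$ is negligible for $|x|\ge L/\Delta$.

For a low band, take the Dirichlet kernel of degree $\Delta$ as $S$, and $\hat b=\chi$. Then $S$ costs $1$ by Lemma 1.

For a high band with $\xi>0$, take $\hat b=\chi/\phi$ and

$$S=\int_{\xi-2\Delta}^{\xi+2\Delta}e^{\sigma/\zeta}\,\kappa_{\log(2\zeta/s)}\,d\zeta.$$

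By (2),

$$\hat S(\omega)=\phi(\omega)\int_{\xi-2\Delta}^{\xi+2\Delta}\frac{\zeta^\omega e^{-\zeta}}{\omega!}\,d\zeta\qquad(\omega\ge0),$$

and the coefficients with $\omega<0$ sum to $O(e^{-\xi/2})$. Since $\Delta^2/\xi\ge L^{1/2}$, the Chernoff bounds for the Gamma and Poisson laws give properties 1 and 2 respectively. For $\xi<0$, reflect the construction using $\kappa_{-y}(x)=\kappa_y(-x)$.

In every case $\hat b$ satisfies the same derivative bounds as $\chi$, by Cauchy's estimates for $1/\phi$. Poisson summation gives $|b(x)|\le C_A\Delta(1+\Delta|x|)^{-A}$ on $[-\pi,\pi]$, hence property 3.

**Sampling.** Let $v$ be the function in (a) or (b). Choose a band $\chi_\ell$ for each coordinate, and let $v_\chi$ have Fourier coefficients $\hat v(\omega)\prod_\ell\chi_\ell(\omega_\ell)$. Put $S=\bigotimes_\ell S_\ell$ and $\mu=v*\bigotimes_\ell b_\ell$. Let $\Gamma$ be the uniform product grid with $\lceil5\Delta_\ell\rceil$ points in coordinate $\ell$. Then

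$$v_\chi\simeq\mu*S\simeq\frac1{|\Gamma|}\sum_{z\in\Gamma}\mu(z)\,S(\cdot-z).$$

The first step is property 1. The second holds because the aliases of $\hat\mu$ fall outside the box of property 2.

The function $v$ is bounded and supported in a ball of radius $C\rho$. By property 3, all but $C\prod_\ell(\rho\Delta_\ell+L)$ of the values $\mu(z)$ are negligible. In both cases below $\rho\Delta_\ell\le CL^6$, so a cost for $S$ is also a cost for $v_\chi$.

**Part (a).** Cover $[-L/\rho,L/\rho]$ by a smooth partition of unity made of one low band and $O(\log n)$ high bands with $\Delta=|\xi|/4$ and $L/2\le|\xi|\le2L/\rho$. By (5), $u\simeq\sum_\chi u_\chi$, a sum of $O(\log^jn)$ terms.

In each term, apply Proposition 1 to the $j'\le j$ coordinates carrying a high band, if there are any, with $\lambda=CL/\rho$ and $w=\log\lambda$. The other coordinates cost $1$. Thus $S$ costs $\rho^{-1}+\rho^{-j'/2}\le2\rho^{-j/2}$.

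**Part (b).** Use in every coordinate one band centered at $\xi$, equal to $1$ on $[\xi-\Delta/2,\xi+\Delta/2]$, with

$$\Delta=L^{1/4}\max\big(1/\rho,\sqrt{|\xi|}\big).$$

It is a high band because $|\xi|\ge cL/\rho$, and $v\simeq v_\chi$ by (5). Proposition 1 applies with $\lambda=3|\xi|/s$, which is at most $n^3$ for small $\eta$, and with $w\le C\Delta/|\xi|$. Since

$$w\sqrt\lambda\le CL^{1/4}\max\big(1,(\rho^2|\xi|)^{-1/2}\big),$$

the function $S$ costs $|\xi|+(\rho^2|\xi|)^{-j/2}$. ∎
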